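# The critical gain of the randomly perturbed infomax algorithm with bounded sources

Claude

*Autonomous unpublished manuscript*

Convergence proofs for the online infomax algorithm usually assume that the iterates stay bounded. We ask for which step sizes this is true. The samples are i.i.d., with a bounded, compactly supported density that is bounded below near the origin. The nonlinearity is odd, monotone, continuously differentiable and of power growth, and sparse vanishing perturbations are allowed. For step sizes $a/n$, $n\ge N$, there is a critical gain $a_c$ that does not depend on the source law, the batch size or the perturbations. If $a<a_c$ and $N$ is large, the iterates are almost surely bounded. If $a>a_c$, they explode with positive probability from every invertible initial matrix, and this probability is $\exp(-N^{a/(a-a_c)+o(1)})$.

Under cubic nonlinearity, $a_c=1/4$ for two sources and $a_c\sim 9/(4d)$ as the number $d$ of sources grows. With the whiteness constraint, $a_c=1/6$ for every $d\ge2$. Consequently, for centered independent sources, no gain makes the unperturbed cubic algorithm both almost surely bounded and convergent to a demixing matrix at the rate $n^{-1/2+o(1)}$.

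AMS SUBJECT CLASSIFICATIONS: 62L20, 39A50, 93D30.

KEYWORDS AND PHRASES: Blind source separation, randomly perturbed infomax method, stability of stochastic approximation, switched linear systems.

## 1. Introduction

In blind source separation one observes mixtures $x=As$ of $d\ge2$ sources, where the invertible matrix $A$ is unknown. The aim is to find a demixing matrix $W$, that is, one for which $WA$ is a scaled permutation. The infomax algorithm [5], in natural gradient form [2], is

$$W(n+1)=W(n)+\nu_n(I-F_n)W(n).\tag{1.1}$$

Here $F_n$ is the average of $H(W(n)x)$ over a batch of $L$ fresh samples, and

$$H(y)=f(y)y^T\qquad\text{(rule I)},$$

with a scalar nonlinearity $f$ applied to each coordinate. The version with whiteness constraint [9] uses

$$H(y)=yy^T+f(y)y^T-yf(y)^T\qquad\text{(rule II)}.$$

He and Xin [12] add occasional random perturbations to (1.1) to shorten the time spent near saddle points. Their convergence analysis takes $\sum\nu_n=\infty$ and $\sum\nu_n^2<\infty$. It assumes, as involving no loss of generality, that the iterates are bounded, and they note that constraints or truncation can enforce this. We ask when the assumption holds for the algorithm itself. The interesting case is that of their examples, where the sources are bounded and no outlier can cause a large step.

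Earlier work obtains stability by changing the algorithm. Examples are normalization [9], scaling [10], truncation [14], and the soft constraints of Liu, Xin and Qi [15], for which global boundedness is proved. Ablin et al. [1] dispense with the step size altogether. The stability conditions in [8, 11] are local and concern the mean dynamics. The general boundedness criterion of Borkar and Meyn [6] needs a globally Lipschitz drift, which (1.1) lacks. Superlinear drift is known to destabilize stochastic approximation [4] and Euler schemes [13]. The critical step size in [17] concerns recovery by a normalized algorithm, which cannot explode. We know of no earlier sharp condition for boundedness of (1.1).

We show that for $\nu_n=a/n$ the dividing line is

$$a_c=\frac1{q\gamma}.\tag{1.2}$$

If $f(u)$ grows like $u^{p-1}$, then $q=p$ under rule I and $q=\max(2,2p-2)$ under rule II. The number $\gamma$ equals $1$ under rule II. Under rule I it is a growth exponent of a switched linear system, defined in (2.6). Steps $an^{-\alpha}$ with $0<\alpha<1$ always explode with positive probability, even if the algorithm starts at a demixing matrix with arbitrarily small steps. These statements hold under assumptions (A1)–(A3) below, and the case $a=a_c$ is not decided.

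**Table 1.1: The critical gain**

| $f$ | Rule I, $d=2$ | Rule I, larger $d$ | Rule II, all $d\ge2$ |
|---|---|---|---|
| $u^3$ | $1/4$ | in $\left[\frac{9}{4(d+8)},\frac{9.001}{4(d+8)}\right]$ for $d\ge15$ | $1/6$ |
| $\tanh u$ | in $[1/2,1)$ | in $[1/d,\,C/d]$ | $1/2$ |

A long run of nearly silent samples makes $W(n)$ grow like $n^a$, much as poor excitation causes bursting in adaptive systems [3]. The recursion can become unstable once $\nu_n\|W(n)\|^q$ is large. This suggests $a_c=1/q$. Under rule I, however, that value is correct only for two sources and a power nonlinearity. In all other cases the matrices $f(y)y^T$ can transfer growth from the other directions into a single one, so that silence is not the worst input. We find the best rate of transfer, and a matching Lyapunov function, by convex duality.

Section 2 proves boundedness below the critical gain, and Section 3 proves explosion above it. Section 4 evaluates $\gamma$. Section 5 treats the rate of convergence and the three examples of [12].

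## 2. Analysis of boundedness

### 2.1. The algorithm

Let $\nu_n=an^{-\alpha}$, with $a>0$ and $0<\alpha\le1$. The algorithm starts at a time $N\ge1$ from a fixed invertible matrix $W(N)=W_0$, so large $N$ means small initial steps. Put $t_n=\sum_{j=N}^{n-1}\nu_j$ and $V_n=W(n)A$. The perturbed algorithm of [12] reads

$$V_{n+1}=M_nV_n+K_n,\qquad M_n=I+\nu_n(I-F_n),\qquad F_n=\frac1L\sum_{l=1}^LH(V_ns_{n,l}).\tag{2.1}$$

Here $K_n=b_k\chi_kA$ if $n=j_k$ for some $k$, and $K_n=0$ otherwise. We assume the following throughout.

**(A1)** The samples $s_{n,l}$ are i.i.d. Their density is bounded, compactly supported, and bounded below by a positive constant on a ball $|s|\le\rho$.

**(A2)** The function $f$ is odd, nondecreasing, $C^1$ and not linear, and $f'$ has at most polynomial growth. For some $p\ge1$, the ratio $f(u)/u^{p-1}$ lies between two positive constants for $u\ge1$.

**(A3)** The entries of the matrices $\chi_k$ are uniform on $[-1,1]$, independent of each other and of the samples. The numbers $b_k\ge0$ tend to $0$. The deterministic times $N\le j_1<j_2<\cdots$ satisfy $t_{j_{k+1}}-t_{j_k}\ge T_*>0$. They may depend on $N$, but $T_*$ and the $b_k$ may not.

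Thus $p=4$ for the cubic and $p=1$ for $\tanh$. Taking $b_k=0$ gives (1.1). Independence of the components of $s$ is not needed until Section 5.

We write $\|\cdot\|$ for the operator norm, and $\mathbb P_n$, $\mathbb E_n$ for conditioning on all steps before step $n$. Positive constants $c,C$ may depend on the data and on auxiliary parameters, but not on $N$, $n$ or the samples. By (A3), for every $\epsilon>0$,

$$\sum_{m\le j<n}\|K_j\|\le C_\epsilon+\epsilon(t_n-t_m).\tag{2.2}$$

By (A1), for every unit vector $z$ and every $\eta>0$,

$$\mathbb P(|z\cdot s|\le\eta)\le C\eta.\tag{2.3}$$

Under both rules, $\operatorname{tr}H(y)$ is nonnegative and tends to infinity with $|y|$. Under rule I, $1+\operatorname{tr}H(y)$ is comparable to $(1+|y|)^p$, and

$$\|H(y)\|+|f(y)|\le C_0(1+\operatorname{tr}H(y)).\tag{2.4}$$

Under rule II, $\operatorname{tr}H(y)=|y|^2$ and $\|H(y)\|\le C(1+|y|)^{1+q/2}$.

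Call step $n$ *$\delta$-tame* if $\nu_n(1+\|V_n\|)^q\le\delta$, and put $\mu_n=\operatorname{tr}F_n$. These bounds and Jensen's inequality show that, at a $\delta$-tame step of either rule,

$$\nu_n\|I-F_n\|\le C\delta,\qquad \nu_n^2\|I-F_n\|^2\le C\delta\,\nu_n(1+\mu_n).\tag{2.5}$$

### 2.2. The growth exponent

Under rule II we set $\gamma=1$. The rest of this subsection concerns rule I.

Let $\mathcal C$ be the convex hull of $\{f(y)y^T:y\in\mathbb R^d\}$. A *propagator of duration $T$* is a product

$$\Pi=e^{\tau_k(I-H_k)}\cdots e^{\tau_1(I-H_1)},\qquad H_i\in\mathcal C,\quad \tau_i\ge0,\quad \sum_i\tau_i=T.$$

Define

$$\gamma=\limsup_{T\to\infty}\frac1T\sup_\Pi\,\log\min(\|\Pi\|,\det\Pi),\tag{2.6}$$

where the supremum is over propagators of duration $T$. The determinant appears because bounded sources can produce a prescribed output $y$ only if the other singular values have not collapsed. Since $e^TI$ is a propagator and $0<\det\Pi\le e^{dT}$, we have $1\le\gamma\le d$.

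**Lemma 2.1.** *(a) If $g>\gamma$, there are $\beta>0$ and $C$ such that every propagator of every duration $T$ satisfies*

$$\|\Pi\|(\det\Pi)^\beta\le Ce^{(1+\beta)gT}.$$

*(b) If $0<g<\gamma$, there is a propagator $D=\operatorname{diag}(e^x,e^w,\dots,e^w)$, of some duration $T>0$, with $x\ge w>0$ and $x>gT$.*

*Proof.* We first show that $I$ is an interior point of $\mathcal C$. Otherwise there is a matrix $B\ne0$ with $\sum_{i,j}B_{ij}f(y_i)y_j\le\operatorname{tr}B$ for all $y$. Taking $y=0$ gives $\operatorname{tr}B\ge0$, and taking $y=ue_i$ with $u\to\infty$ gives $B_{ii}\le0$. So the diagonal of $B$ vanishes. Now $y=ue_i\pm e_j$ gives $B_{ij}f(u)+B_{ji}f(1)u=0$ for all $u$. Since $f$ is not linear, $B=0$, a contradiction.

Every rotation is $e^X$ with $\|X\|\le\pi$, and $I-X/T_0\in\mathcal C$ for a large fixed $T_0$. Hence every rotation is a propagator of duration $T_0$. A matrix with positive determinant has a singular value decomposition whose orthogonal factors are rotations. Therefore:

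(∗) If $\Pi$ has duration $T$, the diagonal matrix of its singular values, in any order, is a propagator of duration $T+2T_0$.

(a) Fix $g'\in(\gamma,g)$, and consider the set of all points

$$(\log\|\Pi\|,\log\det\Pi)-g'(T+2T_0)(1,1)\in\mathbb R^2.$$

Suppose that its convex hull meets the open positive quadrant. Then so does a finite sum of its points, with repetitions allowed. Multiply the corresponding matrices in (∗), each in decreasing order. The product is a diagonal propagator $D$, of some duration $T'>0$, with $\min(\|D\|,\det D)>e^{g'T'}$. Its powers give $\gamma\ge g'$, which is false.

By separation, there is therefore $\theta\in[0,1]$ such that all propagators satisfy

$$(1-\theta)\log\|\Pi\|+\theta\log\det\Pi\le g'(T+2T_0).$$

By (2.4) they also satisfy $\log\|\Pi\|+C_0\log\det\Pi\le(1+C_0+C_0d)T$. Adding a small multiple of this inequality makes both coefficients positive and proves (a).

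(b) Fix $g'\in(g,\gamma)$. Take $\Pi$ of large duration $T$ with $\min(\|\Pi\|,\det\Pi)\ge e^{g'T}$, and write its singular values as $e^{T\xi_1}\ge\dots\ge e^{T\xi_d}$. Then $\xi_1\ge g'$ and $\Delta=\sum\xi_i\ge g'$.

Averaging permutations of $\xi$ gives the points $(\xi_1,w_1,\dots,w_1)$ and $(\Delta/d,\dots,\Delta/d)$. If $w_1>0$, select the first point. Otherwise the segment between them contains $(\Delta,0,\dots,0)$, and we select a point slightly beyond it. In either case we obtain a rational convex combination $(x',w',\dots,w')$ of permutations of $\xi$, with $x'\ge w'>0$ and $x'>(g+g')/2$.

Let $m$ be a common denominator of the weights. By (∗), $\operatorname{diag}(e^{mTx'},e^{mTw'},\dots,e^{mTw'})$ is a propagator of duration $m(T+2T_0)$. It has the required properties when $T$ is large. □

### 2.3. Bounds on the iterates

For $0<\kappa\le1$, define the regularized logarithmic volume

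$$\Lambda(V)=\tfrac12\log\det(I+\kappa^{-2}V^TV).$$

It is globally Lipschitz, and $\max(0,\log\|V\|)\le\Lambda(V)\le d\log(1+\|V\|/\kappa)$.

**Lemma 2.2.** *For every $\epsilon>0$ there are $\kappa$ and $\delta$ such that, at each $\delta$-tame step of either rule,*

$$\Lambda(M_nV_n)\le\Lambda(V_n)+\nu_n\,[\,d-\mu_n+\epsilon(1+\mu_n)\,].$$

*Proof.* Drop the index $n$, and put $Q=V(\kappa^2I+V^TV)^{-1}V^T$, so that $0\le Q\le I$. Concavity of $\log\det$ and (2.5) give

$$\Lambda(MV)-\Lambda(V)\le\tfrac12\operatorname{tr}Q(M^TM-I)\le\nu\,[\,d-\mu+\operatorname{tr}(I-Q)F+C\delta(1+\mu)\,].$$

The matrix $(I-Q)V=\kappa^2V(\kappa^2I+V^TV)^{-1}$ has norm at most $\kappa/2$. Since the sources are bounded, $|(I-Q)y|\le C\kappa$ for every output $y=Vs$.

Now $\operatorname{tr}(I-Q)H(y)$ equals $f(y)\cdot(I-Q)y$ under rule I and $y\cdot(I-Q)y$ under rule II. Both are at most $C\kappa(1+\operatorname{tr}H(y))$. Average over the batch, and take $\kappa$ and $\delta$ small. □

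The next bound holds for every sequence of samples. Its proof combines $\Lambda$ with a norm constructed in the manner of Rota and Strang [16].

**Lemma 2.3.** *For every $g>\gamma$ there are $\delta$ and $C$ such that $1+\|V_n\|\le Ce^{gt_n}$ whenever steps $N,\dots,n-1$ are $\delta$-tame.*

*Proof.* Fix $g'\in(\gamma,g)$. Under rule I, take $\beta$ from Lemma 2.1(a) for $g'$, and put

$$\|V\|_*=\sup_{\Pi,\,T}\ \|\Pi V\|(\det\Pi)^\beta e^{-(1+\beta)g'T}.$$

This is a norm, and $\|V\|\le\|V\|_*\le C\|V\|$. The matrix $G=e^{\nu_n(I-F_n)}$ is a propagator of duration $\nu_n$ and determinant $e^{\nu_n(d-\mu_n)}$. At a tame step, (2.5) gives $M_n=(I+E)G$ with $\|E\|\le C\delta\nu_n(1+\mu_n)$. So for any $\epsilon>0$ and small enough $\delta$,

$$\log\|M_nV_n\|_*\le\log\|V_n\|_*+\nu_n\,[\,(1+\beta)g'-\beta(d-\mu_n)+\epsilon(1+\mu_n)\,].\tag{2.7}$$

Under rule II, $F_n+F_n^T\ge0$, and hence $\|M_n\|^2\le1+2\nu_n+\nu_n^2\|I-F_n\|^2$. Thus (2.7) holds with $\beta=0$ and $\|\cdot\|_*=\|\cdot\|$.

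Take $\kappa$ from Lemma 2.2, and put

$$\beta'=\frac{\beta+\epsilon}{1-\epsilon},\qquad U(V)=\max\{0,\ \log\|V\|_*+\beta'\Lambda(V)\}.$$

When $\beta'$ times the inequality of Lemma 2.2 is added to (2.7), the terms in $\mu_n$ cancel. This leaves

$$U(M_nV_n)\le U(V_n)+\nu_n(1+\beta')(g'+O(\epsilon)).$$

The function $U$ vanishes near $0$, is globally Lipschitz, and is at least $(1+\beta')\log\|V\|$. Fix $\epsilon$ small, sum over the steps, and bound the perturbations by (2.2). □

**Theorem 2.4.** *Assume (A1)–(A3), let $\nu_n=a/n$, and let $a_c=1/(q\gamma)$.*

*(i) If $a<a_c$, there is $N_0$ such that for every $N\ge N_0$, almost surely $\sup_n\|W(n)\|<\infty$.*

*(ii) If $a>a_c$, then as $N\to\infty$,*

$$\mathbb P\Big(\sup_n\|W(n)\|=\infty\Big)\le\exp\big(-N^{a/(a-a_c)-o(1)}\big).$$

*Proof.* Fix $g>\gamma$ and put $\lambda=qga$. Take $\kappa,\delta$ from Lemma 2.2 with $\epsilon=1/2$, and decrease $\delta$ so that Lemma 2.3 applies. Since $e^{t_n}\le C(n/N)^a$, step $n$ is tame provided that the earlier steps are tame and

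$$Cn^{\lambda-1}N^{-\lambda}\le\delta.\tag{2.8}$$

Next we show that large iterates decrease quickly with high probability. Fix $B\ge1$ and let $\zeta_n=\min\{\mu_n/2,\ 2(B+d+2)\}$. At a tame step,

$$\Lambda(V_{n+1})\le\Lambda(V_n)+\nu_n(d+1-\zeta_n)+C\|K_n\|.\tag{2.9}$$

By (2.3), $\mathbb P(|Vs|\le R)\le CR/\|V\|$ for all $R>0$. Hence there is $\Lambda_0$ such that $\mathbb E_n\zeta_n\ge B+d+2$ whenever $\Lambda(V_n)\ge\Lambda_0$. For $m\ge N$, let

$$\Omega_m=\Big\{\sup_{n\ge m}\Big|\sum_{j=m}^n\nu_j(\zeta_j-\mathbb E_j\zeta_j)\Big|\le1\Big\}.$$

Since $\sum_{j\ge m}\nu_j^2\le C/m$, the maximal Azuma–Hoeffding inequality gives $\mathbb P(\Omega_m^c)\le2e^{-cm}$.

Suppose that $\Omega_m$ occurs and that steps $m,\dots,n-1$ are tame. Sum (2.9) from the last index $j\in[m,n)$ with $\Lambda(V_j)<\Lambda_0$, or from $m$ if there is none. With (2.2), this yields

$$\Lambda(V_n)\le C_B+\max\{0,\ \Lambda(V_m)-B(t_n-t_m)\}.\tag{2.10}$$

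(i) Choose $g$ so that $\lambda<1$. For large $N$, (2.8) holds for all $n\ge N$, so every step is tame. Almost surely some $\Omega_m$ occurs, and then (2.10) gives boundedness.

(ii) Now $\lambda>1$. By (2.8), all steps up to $n_-=\lfloor cN^{\lambda/(\lambda-1)}\rfloor$ are tame. Fix a small $\eta>0$ and put $m=\lceil n_-^{1-\eta}\rceil$. For large $N$ we have

$$m\ge N,\qquad t_{n_-}-t_m\ge\tfrac12a\eta\log n_-,\qquad \Lambda(V_m)\le C\log n_-.$$

The last bound comes from Lemma 2.3, and its constant does not depend on $B$. Choose $B\ge2C/(a\eta)$. For large $N$, induction using (2.10) shows that on $\Omega_m$, for every $n\ge n_-$, we have $\Lambda(V_n)\le C_B$ and step $n$ is tame.

So the iterates are unbounded with probability at most $2\exp(-cN^{(1-\eta)\lambda/(\lambda-1)})$. As $\eta\downarrow0$ and $g\downarrow\gamma$, the exponent of $N$ tends to $a/(a-a_c)$. □

## 3. Analysis of explosion

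We say that the algorithm *explodes* if $\|W(n)\|\ge\exp(e^{cn})$ for some $c>0$ and all large $n$. As in [13], a rare event carries the iterates to a region where growth sustains itself. Because the samples here are bounded, that event must extend over many steps.

Put $r=p$ under rule I and $r=2$ under rule II, and let $X_n=\nu_n\|V_n\|^r$.

**Lemma 3.1.** *There is a constant $X_*$ such that $\mathbb P_n(\text{explosion})\ge1/2$ whenever $X_n\ge X_*$.*

*Proof.* Write $V=V_n$, $X=X_n$, $R=\|V\|$ and $\eta=X^{-1/(2r+2)}$. Choose unit vectors $u,z$ with $Vz=Ru$ and $V^Tu=Rz$. We claim that for large $X$,

$$\mathbb P_n\big(|F_nu|\le R^rX^{-1/2}\big)\le C\eta.\tag{3.1}$$

Under rule II this follows from (2.3), because $u\cdot F_nu\ge R^2(z\cdot s_{n,1})^2/L$.

Under rule I, condition also on all samples of the batch except $s=s_{n,1}$. Put $\phi(s)=|H(Vs)u|=R\,|z\cdot s|\,|f(Vs)|$. The event in (3.1) confines $\phi(s)$ to an interval of length $2LR^pX^{-1/2}$.

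Discard the set $|z\cdot s|<\eta$, which has probability at most $C\eta$. On the rest of the support, $|Vs|\ge R\eta$, and this is large because $R\ge(X/a)^{1/p}$. Let $t\omega$ and $t'\omega$ be two such points, with $|\omega|=1$ and $0<t<t'$. Monotonicity of $f$ and (A2) give

$$\phi(t'\omega)-\phi(t\omega)\ge R\,|z\cdot\omega|\,|f(tV\omega)|\,(t'-t)\ge c(R\eta)^p(t'-t).$$

Integrating in polar coordinates bounds the remaining probability by $CX^{-1/2}\eta^{-p}=C\eta$. This proves (3.1).

Outside the event in (3.1), $|V_{n+1}z|\ge R(X^{1/2}-1-a)-C$. Since $\nu_{n+1}\ge\nu_n/2$, this gives $X_{n+1}\ge X^{5/4}$ for large $X$. Iterating, $X_{n+k}\ge X_*^{(5/4)^k}$ for all $k$, except with probability at most $C\sum_{k\ge0}X_*^{-(5/4)^k/(2r+2)}$. This sum is below $1/2$ for large $X_*$. □

Let $\sigma(V)$ denote the smallest singular value of $V$. Given $\epsilon\in(0,1)$, say that step $n$ is *steered by $y$* if

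$$V_{n+1}=\big(I+\nu_n(I-H(y)+E)\big)V_n\quad\text{with }\|E\|\le\epsilon.$$

**Lemma 3.2.** *Suppose that $X_n<X_*$ and $\sigma(V_n)\ge\sigma(V_N)$. Let $y$ be determined by the past, with $|V_n^{-1}y|\le\rho/2$. Then step $n$ is steered by $y$ with conditional probability at least $(n+1)^{-C}$.*

*Proof.* We have $\|V_n\|\le Cn$. So the map $s\mapsto H(V_ns)$ has Lipschitz constant at most $Cn^C$ on $|s|\le\rho$. It suffices that all $L$ samples lie within $cn^{-C}$ of $V_n^{-1}y$, and that $\|K_n\|\le\epsilon\nu_n\sigma(V_N)/2$. By (A1) and (A3), this has probability at least $(n+1)^{-C}$ for a larger $C$. □

**Theorem 3.3.** *Assume (A1)–(A3). Suppose that $0<\alpha<1$, or that $\alpha=1$ and $a>a_c$. Then for every invertible $W_0$ and every $N$, the algorithm explodes with positive probability. In the second case, the probabilities of explosion and of unboundedness are both*

$$\exp\big(-N^{a/(a-a_c)+o(1)}\big)\qquad\text{as }N\to\infty.$$

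*Proof.* Fix $0<g<\gamma$, with $\lambda=qga>1$ if $\alpha=1$. For a large constant $C_1$, let $m$ be the first integer with

$$m\ge\max(N,C_1),\qquad \nu_me^{qgt_m}\ge C_1.\tag{3.2}$$

It exists in both cases. If $\alpha=1$, then $e^{t_n}\ge(n/N)^a$, so $m\le CN^{\lambda/(\lambda-1)}$.

We shall choose outputs $y$, admissible in Lemma 3.2, such that steering by them gives $X_n\ge X_*$ for some $n\le2m$. Steering stops at the first such $n$. Lemmas 3.1 and 3.2 then give

$$\mathbb P(\text{explosion})\ge\tfrac12(2m+1)^{-2Cm}>0.$$

Letting $g\uparrow\gamma$ and using Theorem 2.4(ii) gives the stated asymptotics. We use repeatedly that steering by $0$ multiplies $\sigma(V_n)$ by at least $1+(1-\epsilon)\nu_n$.

*Rule I.* Take $D,T,x,w$ from Lemma 2.1(b), and fix $x'\in(gT,x)$. There is a neighborhood $\mathcal N$ of $D$ whose elements have $\sigma\ge1$, and in which every product of $k$ elements has norm at least $e^{kx'}$. This is clear if $x=w$. If $x>w$, matrices near $D$ preserve the cone $|v_1|\ge|(v_2,\dots,v_d)|$, and on it they multiply $|v_1|$ by at least $e^{x'}$.

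By the Lie product formula, there is a step function $y(t)$ on $[0,T]$ for which the solution of $\dot\Pi=(I-H(y(t)))\Pi$, $\Pi(0)=I$, ends in the interior of $\mathcal N$. A *block* starting at time $j$ consists of the steps $n\ge j$ with $t_n-t_j<T$, step $n$ being steered by $y(t_n-t_j)$.

Euler's method converges, so we can choose $\epsilon,\nu_*,c_1>0$ with the following properties. Every block with steps at most $\nu_*$ multiplies $V_j$ by an element of $\mathcal N$. Its partial products have $\sigma\ge c_1$. Its duration is at most $T+\nu_*\le x'/g$.

First steer by $0$ until $\nu_n\le\nu_*$ and

$$c_1\sigma(V_n)\ge\max\{\sigma(V_N),\ 2\max_t|y(t)|/\rho\}.$$

This phase ends with $t_n\le C$, uniformly in $N$. Then run blocks one after another. The value of $\sigma(V_n)$ does not decrease from the start of one block to the start of the next, so every step is admissible. Moreover $\|V_n\|\ge ce^{gt_n}$ throughout. Since $q=r$, (3.2) with large $C_1$ shows that $X_n$ reaches $X_*$ by time $m$.

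*Rule II.* Here $g<1$. Take $\epsilon<1-g$ and steer by $0$ until time $m$, so that $\sigma(V_m)\ge ce^{gt_m}$. If $p\le2$, then $q=r=2$ and we are done.

Let $p>2$, so that $q=2p-2>2$. We now use the expansion caused by the Euler step of a rotation. By (A2), there are $\vartheta\in(0,1)$ and $c_2>0$ with $\vartheta uf(u)-uf(\vartheta u)\ge c_2u^p$ for large $u$. Define

$$u_n=\Big(\frac{15}{c_2^2\nu_n}\Big)^{1/q},\qquad h_n=\nu_nu_n^2,\qquad w_n=\frac1{\|V_n^{-1}\|_F},$$

where $\|\cdot\|_F$ is the Frobenius norm. Then $h_n\to0$ and $h_n/\nu_n\to\infty$. For large $C_1$, (3.2) gives $w_m\ge4u_m/\rho\ge\max\{1,\sigma(V_N)\}$, and also $h_n\le1$ for $n\ge m$.

For $n\ge m$, let $i$ be the index of a longest column of $V_n^{-1}$. Pick $j\ne i$ and steer by $y=u_n(e_i+\vartheta e_j)$. This is admissible as long as $w_n\ge4u_n/\rho$.

The matrix $M=I+\nu_n(I-H(y))$ preserves the plane of $e_i,e_j$, and equals $(1+\nu_n)I$ on its orthogonal complement. On the plane it is $(1+\nu_n)I-\omega J-\nu_nyy^T$, where $J$ is a rotation by a right angle and $\omega^2\ge c_2^2\nu_n^2u_n^{2p}=15h_n$. Its smallest singular value there is at least

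$$\sqrt{1+15h_n}-2h_n\ge1+h_n.$$

Column $i$ carries at least the fraction $1/d$ of $\|V_n^{-1}\|_F^2$. Hence

$$\|V_n^{-1}M^{-1}\|_F^2\le\Big(1-\frac{h_n}{2d}\Big)\|V_n^{-1}\|_F^2.$$

Since $\|M^{-1}\|\le1$, the error $E$ increases the norm on the left by a factor of at most $(1-\epsilon\nu_n)^{-1}$. So for large $C_1$,

$$\frac{w_{n+1}}{w_n}\ge1+\frac{h_n}{8d}\ge1+\frac1n\ge\frac{u_{n+1}}{u_n},$$

and admissibility persists. Finally, $h_n\ge cn^{2\alpha/q-1}$. If steering lasts until time $2m$, then $\|V_{2m}\|\ge w_{2m}\ge\exp(cm^{2\alpha/q})$, which forces $X_{2m}\ge X_*$. □

## 4. Analytical structure of the critical gain

Under rule II, (1.2) is already explicit: $a_c=1/\max(2,2p-2)$. This section evaluates $\gamma$ under rule I.

**Lemma 4.1.** *If $H\in\mathcal C$ has trace $\mu$ and an eigenvalue $-\eta<0$, then*

$$\gamma\ge1+\eta\min\Big\{1,\frac{d-1}{\eta+\mu}\Big\}.$$

*For every $k\le d$ and $y\in\mathbb R^k$, the set $\mathcal C$ contains a matrix with trace $\mu$ and eigenvalue $-\eta$, where*

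$$\mu=\sum_i f(y_i)y_i,\qquad \eta=-\frac1k\Big(\sum_if(y_i)\Big)\Big(\sum_iy_i\Big).\tag{4.1}$$

*Proof.* Since $0\in\mathcal C$, we have $\tau H\in\mathcal C$ for $0\le\tau\le1$. The propagators $e^{T(I-\tau H)}$ give $\gamma\ge\min(1+\tau\eta,\,d-\tau\mu)$. Take $\tau=\min\{1,(d-1)/(\eta+\mu)\}$.

For the second claim, pad $y$ with zeros and average $f(y)y^T$ over the permutations of the first $k$ coordinates. The vector $e_1+\dots+e_k$ is the required eigenvector. □

### 4.1. General nonlinearities

**Theorem 4.2.** *Under (A2) and rule I, $\gamma=1$ if and only if $d=2$ and $f$ is a power, $f(u)=c|u|^{p-2}u$. Moreover $c_fd\le\gamma\le d$, with $c_f>0$ depending only on $f$.*

*Proof.* Let $d=2$ and let $f$ be a power. Along $\dot v=-f(y)y^Tv$, with $z_i=v_iy_i$,

$$\frac1p\frac{d}{dt}\|v\|_p^p=-\big(f(z_1)+f(z_2)\big)(z_1+z_2)\le0,$$

because $f$ is odd and increasing. This derivative is linear in the matrix, so the inequality extends to $\mathcal C$. Thus $\|\Pi\|\le Ce^T$ and $\gamma=1$.

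If $f$ is a power, then $p>2$ by (A2). For $d\ge3$, take $y=(1,-v,-v)$ with $1/2<v<2^{-1/(p-1)}$. Then $\eta>0$ in (4.1), so $\gamma>1$.

If $f$ is not a power, then $f/f(1)$ is not multiplicative on $(0,\infty)$. So there are $y\in(0,\infty)^2$ and $t>0$ with $\det(f(y),f(ty))\ne0$. Choose $y'$ near $ty$ such that $\det(y,y')$ has the opposite sign. Then $\frac12(f(y)y^T+f(y')y'^T)$ has determinant $\frac14\det(f(y),f(y'))\det(y,y')<0$, and hence a negative eigenvalue. Padding with zeros gives $\gamma>1$ for every $d\ge2$.

Finally, choose $u,v>0$ with $f(u)/u>f(v)/v$, and positive integers $i,j$ with $f(v)/f(u)<i/j<v/u$. The vector with $i$ coordinates $u$ and $j$ coordinates $-v$ has $\eta>0$. For $d\ge i+j$, repeating it $\lfloor d/(i+j)\rfloor$ times multiplies both $\eta$ and $\mu$ by that number. Lemma 4.1 and $\gamma\ge1$ now give $\gamma\ge c_fd$. □

### 4.2. Cubic nonlinearity

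**Theorem 4.3.** *Let $f(u)=u^3$ under rule I. Then $a_c=1/4$ for $d=2$, and*

$$a_c\ge\frac9{4(d+8)}\quad(d\ge2),\qquad a_c\le\frac{9.001}{4(d+8)}\quad(d\ge15),\qquad \lim_{d\to\infty}d\,a_c=\frac94.$$

*Proof.* The case $d=2$ is contained in Theorem 4.2. A bounded random variable $Z$ with moments $m_k$ satisfies

$$m_4+8m_1m_3=\mathbb E\,(Z^2+4m_1Z-8m_1^2)^2\ge0.\tag{4.2}$$

Let $v$ have nonzero coordinates, and let $Z=y_i/v_i$ with probability $v_i^4/\|v\|_4^4$. Along the transposed equation $\dot v=-H(y)^Tv$, (4.2) gives

$$\frac d{dt}\log\|v\|_4=-\frac{(\sum y_iv_i^3)(\sum y_i^3v_i)}{\|v\|_4^4}\le\frac18\sum y_i^4=\frac18\operatorname{tr}H(y).$$

This extends to all $v\ne0$ by continuity, and to all $H\in\mathcal C$ by linearity. Applying it to the factors of $\Pi^T$ gives

$$\|\Pi\|^8\det\Pi\le Ce^{(8+d)T}.$$

So $\gamma\le(d+8)/9$.

Conversely, scaling $y$ in (4.1) makes $\eta+\mu$ as large as we wish without changing $\eta/\mu$. So whenever $\eta>0$,

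$$\gamma\ge1+(d-1)\frac{\eta}{\eta+\mu}.\tag{4.3}$$

For $y=(-15,4,\dots,4)\in\mathbb R^{15}$, the sums of first, third and fourth powers are $41$, $-2479$ and $54209$. Thus $\eta/(\eta+\mu)=101639/914774>1/9.001$, and $\gamma\ge(d+8)/9.001$ for $d\ge15$.

Equality holds in (4.2) for the law with mean $1$ on the two points $-2\pm2\sqrt3$. Choose $y\in\mathbb R^d$ with coordinates at these points and with empirical law tending to this one. Then $\eta/\mu\to1/8$, and (4.3) gives $\gamma/d\to1/9$. □

## 5. Rate of convergence and examples

Steps $a/n$ attain the usual statistical rate only if $a$ is large enough compared with the local relaxation rates [14]. Under cubic nonlinearity, this requires a gain above $a_c$. The linearization below is standard [8], and the martingale argument follows the method of Brandière and Duflo [7].

**Theorem 5.1.** *Assume (A1), with independent centered source components. Let $f(u)=u^3$, $b_k=0$, and $\nu_n=a/n$ with $a\le a_c$, under either rule. For every demixing matrix $W_*$ with $\mathbb EH(W_*x)=I$, there is $\varrho<1/2$ such that, for every $N$, almost surely*

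$$\limsup_{n\to\infty}\,n^\varrho\,\|W(n)-W_*\|=\infty.$$

*Proof.* Write $W(n)=(I+E_n)W_*$ and $y=W_*x$. The mean field of $E_n$ is $\Gamma(E)=(I-\mathbb EH((I+E)y))(I+E)$.

Under rule I, $\mathbb Ey_i^4=1$, and for $i\ne j$,

$$\Gamma_{ij}(E)=-3\,\mathbb Ey_i^2\,\mathbb Ey_j^2\,E_{ij}-E_{ji}+O(\|E\|^2).$$

Put $\ell(E)=E_{12}-E_{21}$ and $\lambda_*=3\,\mathbb Ey_1^2\,\mathbb Ey_2^2-1$. Since $y_i^2$ is not constant, $\mathbb Ey_i^2<1$, and so $\lambda_*<2$. Under rule II, $\mathbb Eyy^T=I$, and we put $\ell(E)=E_{11}$ and $\lambda_*=2$.

In both cases $\ell(\Gamma(E))=-\lambda_*\ell(E)+O(\|E\|^2)$. Also $\theta=a\lambda_*<1/2$, because $a_c\le1/4$ under rule I and $a_c=1/6$ under rule II. With $z_n=\ell(E_n)$, we have for small $E_n$

$$z_{n+1}=\Big(1-\frac\theta n\Big)z_n+\frac an\big(\xi_n+O(\|E_n\|^2)\big),$$

where $\xi_n$ is a martingale difference. The polynomial $\ell(H(y))$ is not constant. So when $E_n$ lies in a small fixed neighborhood of $0$, we have $|\xi_n|\le C$ and $\mathbb E_n\xi_n^2\ge c$. Outside that neighborhood, redefine $\xi_n$ as the value it would have at $E_n=0$. These bounds then always hold.

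Fix $\varrho$ with $\max(1/4,\theta)<\varrho<1/2$, and let $G$ be the event that $\|E_n\|=O(n^{-\varrho})$. Put $\pi_n=\prod_{j=N}^{n-1}(1-\theta/j)^{-1}$, which is comparable to $n^\theta$ for fixed $N$. Define

$$Z_n=n^{1/2-\theta}\pi_nz_n,\qquad S_n=n^{1/2-\theta}\sum_{j\ge n}\pi_{j+1}\frac aj\,\xi_j.$$

On $G$ we have $\pi_nz_n\to0$. Summing the recursion from $n$ to infinity then gives $Z_n+S_n=O(n^{1/2-2\varrho})\to0$.

On the other hand, $Z_n$ is determined by the past, while $\mathbb E_nS_n=0$, $\mathbb E_nS_n^2\ge c$ and $\mathbb E_nS_n^4\le C$, with constants that may now depend on $N$. Apply the Paley–Zygmund inequality to $(Z_n+S_n)^2$. It gives $c'>0$ such that the events $B_n=\{|Z_n+S_n|\ge c'\}$ satisfy $\mathbb P_n(B_n)\ge c'$.

Since $\mathbb P_n(G)\to\mathbf 1_G$ in $L^1$, we get $\mathbb P(G\cap B_n)\ge c'\,\mathbb P(G)-o(1)$. The left side tends to $0$, so $\mathbb P(G)=0$. □

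The three examples of [12] have uniform sources and cubic nonlinearity, so (A1) and (A2) hold. We consider them with steps $a/n$.

**Example 1.** For two sources under rule I, $a_c=1/4$. Here $\lambda_*=2/3$, in agreement with Table 4.2 of [12], so the classical condition $2a\lambda_*>1$ asks for $a>3/4$. With $\nu_n=1/n$, the algorithm explodes with probability $\exp(-N^{4/3+o(1)})$.

**Example 2.** For two sources under the whiteness constraint, $a_c=1/6$. By Theorem 4.3, the constraint lowers the critical gain whenever $d\le5$. It raises the critical gain whenever $d\ge7$. Indeed, $y=(-5,2,2,2,2,2)$ gives $\eta/(\eta+\mu)=425/4655>1/12$ in (4.3), so that $\gamma>3/2$ under rule I.

**Example 3.** For three sources under rule I, $y=(3,-2,-2)$ gives $\eta/(\eta+\mu)=11/350$. Hence $9/44\le a_c\le175/744<0.236$. For large $N$, the gain $a=0.24$ gives almost sure boundedness with two sources but not with three.

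## Conclusions

Under (A1)–(A3), boundedness of the infomax iterates is governed by the critical gain $1/(q\gamma)$, with or without random perturbations. This gain is of order $1/d$ for the natural gradient rule, and independent of $d$ under the whiteness constraint.

Above the critical gain, explosions are very rare when the initial steps are small, so there is no conflict with the good behavior seen in simulations. An almost sure convergence theorem in that range does, however, require truncation or another change to the algorithm. The case $a=a_c$, the exact value of $\gamma$ for the cubic with $d\ge3$, and discrete or temporally dependent sources remain open.
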